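\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\HSD}{\mathrm{HSD}}

\begin{document}
\title{Power versus complexity in simultaneous confidence intervals for the ranks of Gaussian centers: the factor two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous confidence intervals for the ranks of $n$ centers can be obtained cheaply from Tukey's pairwise comparisons, or at exponential cost from the partitioning principle with the likelihood ratio (LR) test. We determine how much of the gain from this computation cannot be recovered by collecting more data. The estimates are Gaussian with an arbitrary known covariance matrix, the error level is below $1/4$, and total length means the sum of the median interval lengths. At every mean vector and covariance matrix, Tukey's intervals based on $O_\varepsilon(\log n)$ times more data have at most $2+\varepsilon$ times the total length of any valid procedure. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no valid polynomial-time procedure has a factor below two, even with $2^n$ times more data, and for individual centers its worst-case loss against the LR procedure is unbounded. Under the randomized exponential time hypothesis, the same holds for running time $2^{n^\gamma}$ with $\gamma<1$. We also find the exact common critical value of the LR procedure, which is asymptotically $8\log n$ for independent estimates with equal variances. With a common critical value, the LR intervals take polynomial time when the estimates are independent or share a bounded number of given factors.
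\end{abstract}

\section{Introduction}
Hospitals, schools and regions are routinely put in order according to an estimated performance indicator. Since Goldstein and Spiegelhalter \cite{GS}, it has been accepted that such a table should come with confidence intervals for the ranks. These intervals are often too wide to be useful. An analyst who wants shorter ones can collect more data, or can spend more computation on the data at hand. This paper is about what the second option can achieve that the first cannot.

Let $\mu=(\mu_1,\dots,\mu_n)$ be unknown centers, $n\ge2$, and suppose that we observe
\begin{equation}\label{model}
Y\sim\mathcal N(\mu,\Sigma),
\end{equation}
where $\Sigma$ is known and positive definite. We look for intervals $[L_i,U_i]$ which contain the ranks of all the centers with probability at least $1-\alpha$. Independent estimates correspond to a diagonal $\Sigma$. Correlation appears as soon as the indicators are adjusted for case mix. In a linear model with a fixed effect for each center and $d$ patient covariates, the error in the fitted slopes is shared by all the centers, and
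\begin{equation}\label{factor}
\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)+XX^\top,\qquad X\in\R^{n\times d}.
\end{equation}

The literature offers three main approaches. The first uses the bootstrap or a prior distribution, see \cite{GS,LL} among others. It need not have the nominal coverage near ties, see \cite{HM,AGZ}. The second decides as many pairwise comparisons as possible and counts them. It includes the intervals based on Tukey's honest significant difference (HSD) \cite{AGZ}, those of Mogstad et al.\ \cite{MRSW} for general covariance matrices, and those of \cite{KWW,Rising,Fan}. These methods are fast. The third tests whole configurations of the centers. Al Mohamad, van Zwet, Goeman and Solari \cite{source} did so with the partitioning principle \cite{FS} and the likelihood ratio (LR) test, and it was shown in \cite{EJS} that every valid procedure can be written as a partitioning procedure. See \cite{CX} for another way to invert a joint test.

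The exact algorithms of \cite{source}, which are for independent estimates, are exponential in $n$. That report suggests that complexity might be exchanged for power, and leaves open the exact critical value when errors are counted on the intervals. The rate of exchange has remained unknown. As far as we know, no result compares a fast method with all valid procedures under (\ref{model}), and none limits what a fast method can do.

In this paper we show that the worst-case rate of exchange is a factor of two in total length, measured as the sum of the median lengths, for any $\alpha<1/4$. Given $O_\varepsilon(\log n)$ times more data, Tukey's HSD is within $2+\varepsilon$ of every valid procedure at every $(\mu,\Sigma)$, even one designed for that very $\mu$ (Theorem \ref{thm:tukey}). Unless $\mathrm{NP}\subset\mathrm{BPP}$, every valid polynomial-time procedure loses a factor $2-\varepsilon$ against the LR procedure at some $(\mu,\Sigma)$, whether it has the same data or exponentially more (Theorem \ref{thm:hard}). In this sense, Tukey's HSD is an optimal polynomial-time procedure. For a single center the gap can be far larger: length $\varepsilon n$ against $(1-\varepsilon)n$. The lower bounds need correlation. Under (\ref{factor}), the cost of the LR procedure with a common critical value is exponential only in the number $d$ of covariates.

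Several ideas are borrowed. Comparing an algorithm with a competitor that has fewer resources is the resource augmentation of \cite{KP}. Gaps between statistical and computational performance are known for sparse problems \cite{BR,ZWJ}. Our reduction builds on the hardness of fitting halfspaces \cite{JP,ABSS,FGKP,GR}. Our upper bound rests on a new extension of the Diaconis--Graham inequality \cite{DG} from two rankings to the rankings produced by a convex body.

The paper is organized as follows. Section \ref{sec:def} gives the definitions. Section \ref{sec:LR} finds the exact critical value of the LR procedure, and Section \ref{sec:short} gives shortcuts for it. Section \ref{sec:hard} proves the lower bound for fast procedures. Section \ref{sec:tukey} proves that Tukey's HSD matches it. Section \ref{sec:random} shows, under a cryptographic assumption, that a large gap for a single center also occurs when the centers are drawn at random.

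\section{Simultaneous confidence intervals for ranks and their length}\label{sec:def}
Throughout, $\alpha\in(0,1/4)$ is fixed and $\rho=1/4-\alpha$. We write $|v|$ for the Euclidean norm and $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$. Having $K$ times more data means that $\Sigma$ is replaced by $\Sigma/K$. Ties are treated as in \cite{source}.

\begin{definition}[ranks]
A ranking is a permutation $r$ of $\{1,\dots,n\}$. For $\theta\in\R^n$, let $R(\theta)$ be the set of rankings with $r_i<r_j$ whenever $\theta_i<\theta_j$. The set-rank of center $i$ at $\theta$ is $\{r_i:r\in R(\theta)\}$.
\end{definition}

\begin{definition}[validity and length]
A procedure $P$ maps $(y,\Sigma)$, possibly with randomization, to integer intervals $[L_i,U_i]\subset[1,n]$. It is valid if, for all $(\mu,\Sigma)$, they contain all the set-ranks at $\mu$ with probability at least $1-\alpha$ under (\ref{model}). We write $\len_i(P;\mu,\Sigma)$ for the smallest median of $U_i-L_i$, and $\len=\sum_i\len_i$.
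\end{definition}

We use medians because a valid procedure could lower its expected length merely by returning single points on an event of small probability.

\begin{definition}[running time]
A procedure runs in polynomial time if it is computed by a randomized Turing machine which receives a rational $\Sigma$, reads the binary expansion of $y$ digit by digit, and stops after a number of steps polynomial in the size of $\Sigma$ and of the integer part of $y$.
\end{definition}

Such a machine reads no more digits than it takes steps. Its run on Gaussian data with a rational mean can therefore be simulated with polynomial overhead and negligible error in total variation.

For a compact convex set $B=-B\subset\R^n$ with nonempty interior, let $\mathcal R=\bigcup_{v\in B}R(\mu+v)$ and
\begin{equation}\label{ideal}
l_i=\min_{r\in\mathcal R}r_i,\qquad u_i=\max_{r\in\mathcal R}r_i,\qquad \Lambda=\sum_{i=1}^n(u_i-l_i).
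\end{equation}
We call $I_i=[l_i,u_i]$ the \emph{range} of center $i$ over $\mu+B$. Ranges over a small ellipsoid bound every procedure from below.

\begin{lemma}\label{lem:lower}
Let $B=\{v:\|v\|_\Sigma\le\rho\}$. For every valid $P$ and every $i$, we have $\PP_\mu(I_i\subset[L_i,U_i])\ge1/2+\rho$. In particular, $\len_i(P;\mu,\Sigma)\ge u_i-l_i$.
\end{lemma}
\begin{proof}
For $v\in B$, the total variation distance between $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu+v,\Sigma)$ is at most $\rho/2$. Validity at a point where center $i$ can have rank $u_i$ gives $\PP_\mu(U_i<u_i)\le\alpha+\rho/2$. The same bound holds for $\PP_\mu(L_i>l_i)$, and $1-2\alpha-\rho=1/2+\rho$.
\end{proof}

\section{The likelihood ratio test and its exact critical value}\label{sec:LR}
The partitioning procedure tests every ordering of the centers with ties, such as $\mu_2<\mu_1=\mu_3$, and reports the smallest intervals containing the set-ranks of the unrejected orderings. The LR statistic of a set $H\subset\R^n$ is
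\[
D(y,H)=\inf_{\theta\in H}\|y-\theta\|_\Sigma^2 .
\]
We use one critical value $c$ for all the orderings. Passing to the boundary of an ordering only enlarges its set-ranks. The resulting intervals are therefore the ranges over the ellipsoid $\{\theta:\|y-\theta\|_\Sigma^2\le c\}$, whose points we call \emph{accepted}.

It is observed in \cite[Section 6.2]{source} that the intervals can be correct although the true ordering is rejected, so that $\chi^2$ quantiles may be conservative. For a common critical value, the exact answer is as follows. Let $C_i=\{\theta:\theta_j\le\theta_i\text{ for all }j\}$ and
\[
T(z)=\max_{1\le i\le n}\max\{D(z,C_i),\,D(z,-C_i)\}.
\]
Let $c^*$ be the $1-\alpha$ quantile of $T(Z)$, where $Z\sim\mathcal N(0,\Sigma)$.

\begin{proposition}\label{prop:exact}
For every $\Sigma$ and $c>0$, the smallest simultaneous coverage over $\mu$ equals $\PP(T(Z)\le c)$, and it is attained when all the centers are equal. Hence $c^*$ is the smallest valid common critical value. If $\Sigma=\sigma^2I$, then $c^*=(8+o(1))\log n$.
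\end{proposition}
\begin{proof}
Write $Y=\mu+Z$ and suppose that $T(Z)\le c$. For each $i$ there is $\xi\in C_i$ with $\|Z-\xi\|_\Sigma^2\le c$. Then $\theta=\mu+\xi$ is accepted, and $\theta_j\le\theta_i$ whenever $\mu_j\le\mu_i$. Thus $U_i\ge\#\{j:\mu_j\le\mu_i\}$, which is the largest rank of $\mu_i$. The cone $-C_i$ deals with $L_i$ in the same way. Conversely, if all the centers are equal, coverage means $[L_i,U_i]=[1,n]$ for every $i$, which is the event $T(Z)\le c$.

Now let $\Sigma=I$ and $b=\sqrt{2\log n}$. Moving one coordinate gives
\[
T(Z)\le(\max Z_j-\min Z_j)^2=(4+o_P(1))b^2.
\]
For the reverse bound, take the index $i$ of the smallest coordinate and write
\[
D(Z,C_i)=\min_t\Big\{(t-Z_i)^2+\sum_{j\ne i}(Z_j-t)_+^2\Big\}.
\]
Fix $\varepsilon\in(0,1)$. For $t\ge(1-\varepsilon)b$, the first term is at least $(2-\varepsilon-o_P(1))^2b^2$. With probability tending to one, at least $n^{\varepsilon/2}$ coordinates exceed $(1-\varepsilon/2)b$. For smaller $t$, the sum is then at least $n^{\varepsilon/2}\varepsilon^2b^2/4$. Hence $T(Z)/(4b^2)\to1$ in probability.
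\end{proof}

\begin{remark}
Calibrating a region for its projections rather than for the full parameter is the idea of calibrated projection \cite{KMS}. Here the calibration is exact in finite samples. It is also easy to simulate, since one value of $T$ requires only $2n$ convex quadratic programs.
\end{remark}

From now on, $\LR$ denotes the procedure with $c=c^*$. Since $T(z)\le\|z\|_\Sigma^2$, Markov's inequality gives $c^*\le n/\alpha$. It also shows that, with probability at least $1-\alpha$,
\begin{equation}\label{local}
\|\theta-\mu\|_\Sigma\le2\sqrt{n/\alpha}\quad\text{for every accepted }\theta.
\end{equation}

\begin{proposition}\label{prop:one}
If $K\ge4n/(\alpha\rho^2)$, then $\len_i(\LR;\mu,\Sigma/K)\le\len_i(P;\mu,\Sigma)$ for every valid $P$ and all $\mu$, $\Sigma$ and $i$.
\end{proposition}
\begin{proof}
By (\ref{local}) for $\Sigma/K$, with probability at least $1-\alpha$ all accepted points satisfy $\|\theta-\mu\|_\Sigma\le\rho$. Apply Lemma \ref{lem:lower}.
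\end{proof}

\section{Shortcuts for the likelihood ratio procedure}\label{sec:short}
Under (\ref{factor}), let $x_j^\top$ be the $j$th row of $X$, which we call the \emph{loading} of center $j$. We use the standard identity
\begin{equation}\label{var}
\|v\|_\Sigma^2=\min\Big\{|\beta|^2+\sum_jz_j^2/\sigma_j^2\;:\;v=X\beta+z\Big\}.
\end{equation}

\begin{proposition}\label{prop:alg}
For rational $y$, $\Sigma$ and $c$, the LR intervals with common critical value $c$ can be computed in time $2^n$ times a polynomial in the input size. If $\Sigma$ is given in the form (\ref{factor}) with rational $\sigma_j$ and $X$, then $2^n$ can be replaced by $n^{O(d+1)}$. In particular, the time is polynomial for independent estimates with arbitrary variances.
\end{proposition}
\begin{proof}
Let $C_{i,J}=\{\theta:\theta_j\le\theta_i\text{ for }j\in J\}$. We have $U_i\ge k+1$ if and only if $D(y,C_{i,J})\le c$ for some set $J$ of $k$ centers other than $i$. Each such test is a convex quadratic program, and these are solvable in polynomial time \cite{KTK}. Replacing $y$ by $-y$ gives the $L_i$. This proves the first claim.

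Under (\ref{factor}), put $a_j(t,\beta)=(y_j-x_j^\top\beta-t)/\sigma_j$. By (\ref{var}), with $t$ standing for $\theta_i$,
\[
D(y,C_{i,J})=\min_{t,\beta}\Big\{|\beta|^2+a_i(t,\beta)^2+\sum_{j\in J}a_j(t,\beta)_+^2\Big\}.
\]
For fixed $(t,\beta)$, a best $J$ consists of the first $k$ indices $j\ne i$ in any nondecreasing ordering of the $a_j$. The hyperplanes $a_j=a_{j'}$ cut $\R^{d+1}$ into at most $n^{2(d+1)}$ open cells, and one ordering serves on the closure of each cell. The cells can be listed by adding the hyperplanes one at a time and solving linear programs. It suffices to test one set $J$ for each cell and each $(i,k)$.
\end{proof}

\section{A lower bound for all polynomial algorithms}\label{sec:hard}
Proving that the LR intervals are hard to compute would not be enough, because another valid procedure might be both fast and short. We build instead two families of problems which a fast algorithm cannot tell apart. In the first, validity forces long intervals. In the second, the LR intervals are short. A fast procedure is then forced to be long on the second family too.

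\subsection{Linear forms which are either one-sided or balanced}
A projection game consists of a bipartite multigraph, two label sets, and for each edge $e=(u,v)$ a partial map $\pi_e$ from the labels of $u$ to those of $v$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following theorem of Moshkovitz and Raz \cite{MR}.

\begin{quote}
For each fixed $s>0$, a 3SAT formula of size $N$ can be transformed in polynomial time into a projection game of size $N^{1+o(1)}$, whose label sets have size at most a constant $A=A(s)$. If the formula is satisfiable, some labeling satisfies all the edges. Otherwise, no labeling satisfies more than a fraction $s$ of them.
\end{quote}

The next lemma is a variant of the halfspace theorems of \cite{FGKP,GR}, and it encodes labels by linear equations as in \cite{ABSS}. We give a proof because we need balance at every threshold and almost linear size.

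\begin{lemma}\label{lem:forms}
Fix an integer $S\ge5$. From a 3SAT formula of size $N$ one can compute in polynomial time vectors $x_1,\dots,x_M\in\mathbb Z^d$, with $\max(N,d)\le M\le N^{1+o(1)}$, entries bounded in terms of $S$, and odd first coordinates, such that the following holds for $x$ drawn uniformly from the list.
\begin{enumerate}
\item If the formula is satisfiable, then $\PP(x^\top w^*=1)\ge1-2/S$ for some $w^*\in\{0,1\}^d$.
\item Otherwise, $|\PP(x^\top w>t)-\PP(x^\top w<-t)|\le3/S$ for all $w\in\R^d$ and $t\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the game with $s=S^{-5}$. The vector $w$ has a first coordinate $w_0$, and one coordinate for each vertex and each of its labels. The \emph{checks} of an edge $e=(u,v)$ are the linear forms
\[
\sum_bw_{v,b}-w_0\qquad\text{and}\qquad\sum_{a:\pi_e(a)=b}w_{u,a}-w_{v,b}\quad\text{for each label }b\text{ of }v.
\]
Draw an edge uniformly and define $x$ by
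\[
x^\top w=w_0+\nu,\qquad \nu=2\sum_h\xi_h\,h(w)+2\sum_c\zeta_c\,\xi_c\,w_c .
\]
Here $h$ runs over the checks of the edge and $c$ over the coordinates of its two endpoints. The $\xi$'s are uniform on the integers of $[-3A^2S,3A^2S]$, the $\zeta$'s are Bernoulli with mean $1/S$, and all are independent. This experiment can be described by a constant number of equally likely outcomes per edge. We list them all, and repeat the list if necessary to have $M\ge\max(N,d)$.

In the first case, let $w^*$ be the indicator of a satisfying labeling, with $w_0^*=1$. All checks vanish, and only two of the $w_c^*$ are nonzero. So $\nu=0$ with probability at least $1-2/S$.

In the second case, since $\nu$ is symmetric, the quantity to be bounded is at most $\PP(|\nu-t|\le|w_0|)$, and it is zero if $w_0=0$. By scaling we may assume $|w_0|=1$. Call a number \emph{large} if its absolute value is at least $1/(4A^2)$. The \emph{list} of a vertex is the set of its labels with a large coordinate. Call an edge \emph{quiet} if none of its checks is large and both its lists have at most $S^2$ elements.

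On a quiet edge, the first check gives a label $b$ with $|w_{v,b}|\ge1/(2A)$. The check for $b$ then gives a label $a$ with $\pi_e(a)=b$ and $|w_{u,a}|\ge1/(4A^2)$. A labeling drawn uniformly from the nonempty lists therefore satisfies each quiet edge with probability at least $S^{-4}$. Hence the fraction of quiet edges is at most $sS^4=1/S$.

On any other edge, either a check is large, or some large $w_c$ has $\zeta_c=1$ except with probability at most $(1-1/S)^{S^2}\le1/S$. In both situations, one of the $\xi$'s enters $\nu$ with a coefficient of absolute value at least $1/(2A^2)$. Given everything else, at most $4A^2+1$ of its $6A^2S+1$ values give $|\nu-t|\le1$. This has probability at most $1/S$. Adding the three terms completes the proof.
\end{proof}

\subsection{From linear forms to centers}
The assumption $\mathrm{NP}\not\subset\mathrm{BPP}$ says that 3SAT has no randomized polynomial-time algorithm. We will also use the stronger assumption
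\begin{itemize}
\item[(E)] for every $\gamma<1$, 3SAT has no randomized algorithm with running time $2^{O(N^\gamma)}$,
\end{itemize}
which follows from the randomized exponential time hypothesis \cite{IPZ}.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{NP}\not\subset\mathrm{BPP}$. Let $P$ be a valid polynomial-time procedure and $\varepsilon\in(0,1)$. Let $K=K(n)$ be a positive integer computable in time polynomial in $n$, such as $1$, $n^k$ or $2^n$. Each of the following holds for infinitely many $n$ and some $(\mu,\Sigma)$ of the form (\ref{factor}) with $d\le n$.
\begin{enumerate}
\item We have
\[
\len(P;\mu,\Sigma/K)>(2-\varepsilon)\len(\LR;\mu,\Sigma),
\]
and $\len_i(P;\mu,\Sigma/K)>\varepsilon^{-1}\len_i(\LR;\mu,\Sigma)$ for at least $(1-\varepsilon)n$ centers.
\item We have $\len_1(\LR;\mu,\Sigma)\le\varepsilon n$ and $\len_1(P;\mu,\Sigma/K)\ge(1-\varepsilon)n$.
\end{enumerate}
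Under (E), the same holds if the running time of $P$ is $2^{O(n^\gamma)}$ times a polynomial, for some $\gamma<1$.
\end{theorem}
\begin{proof}
Take the vectors of Lemma \ref{lem:forms}. Put $m=2SM$, and let $p$ be either $Sm$ or $1$. There are $n=p+m$ centers.
\begin{itemize}
\item The $p$ \emph{precise} centers have means $1,\dots,p$ and loading zero.
\item The $m$ \emph{noisy} centers are indexed by $j\le M$ and $b\in\{\pm1,\dots,\pm S\}$. Center $(j,b)$ has mean $5pb$ and loading $x_j$.
\end{itemize}
With $X$ the matrix of these loadings, set
\[
\Sigma=\sigma^2I+\lambda^2XX^\top,\qquad\sigma=1/\lceil4n/\alpha\rceil,\qquad\lambda=\lceil6S/\rho\rceil\,p\,d\,K.
\]

\emph{What validity forces.} By (\ref{var}), $\|Xw\|_{\Sigma/K}\le\rho$ whenever $|w|\le6pS\sqrt d$. Take first $w=\pm6pS(1,0,\dots,0)$. As first coordinates are odd, each noisy center lies above all the precise ones at one of the two points $\mu+Xw$, and below them all at the other. By Lemma \ref{lem:lower},
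\begin{equation}\label{noisy}
\len_i(P;\mu,\Sigma/K)\ge p-m\quad\text{for every noisy }i.
\end{equation}
If the formula is satisfiable, take $w=\pm6pS\,w^*$. At least $(1-2/S)m$ noisy centers lie above all the precise ones for one sign, and below them all for the other. So every precise center has a range of length at least $m_0=(1-4/S)m$. Under $\mathcal N(\mu,\Sigma/K)$, Lemma \ref{lem:lower} gives
\begin{equation}\label{yes}
\PP(U_i-L_i<m_0)\le1/2-\rho\quad\text{for every precise }i.
\end{equation}

\emph{What speed forces.} We claim that for infinitely many unsatisfiable formulas,
\begin{equation}\label{long}
\len_i(P;\mu,\Sigma/K)\ge m_0\quad\text{for every precise }i.
\end{equation}
Otherwise, for all but finitely many of them, one of the probabilities in (\ref{yes}) is at least $1/2$. With $O(\log n)$ simulated runs of $P$, we can estimate all these probabilities to within $\rho/3$ with high probability. This decides 3SAT, contrary to the assumption. Since $n=N^{1+o(1)}$, the argument also covers the larger running time under (E).

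\emph{What the LR procedure achieves.} Let the formula be unsatisfiable. On the event (\ref{local}), identity (\ref{var}) shows that every accepted point has the form
\begin{equation}\label{shape}
\theta=\mu+Xw+z,\qquad|z|<1/2.
\end{equation}
The precise centers thus keep their order. Let $N_+$ and $N_-$ count the pairs $(j,b)$ for which $5pb+x_j^\top w$ is above $p+1$ and below $-p-1$, respectively. These centers lie above, respectively below, all the precise ones. For each $j$, at most one $b$ is in neither group, so $N_++N_-\ge m-m/(2S)$. Pairing $b$ with $-b$ and applying Lemma \ref{lem:forms} with $t=p+1-5pb$ gives $|N_+-N_-|\le3m/S$. Hence $N_\pm\ge m/2-2m/S$ at every accepted point, and
\begin{equation}\label{short}
\len_i(\LR;\mu,\Sigma)\le4m/S\quad\text{for every precise }i.
\end{equation}

\emph{Conclusion.} For $p=Sm$, the bounds (\ref{noisy}), (\ref{long}) and (\ref{short}) give
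\[
\len(P;\mu,\Sigma/K)\ge(2-5/S)mp,\qquad\len(\LR;\mu,\Sigma)\le mn+4mp/S=(1+5/S)mp.
\]
The precise centers form a fraction $S/(S+1)$ of all the centers. The first statement follows for large $S$. The second follows from (\ref{long}) and (\ref{short}) with $p=1$.
\end{proof}

\begin{remark}
The bound (\ref{short}) holds for any critical values not exceeding $n/\alpha$, which includes the $\chi^2$ quantiles of \cite{source}. Also, the proof is unchanged if $P$ receives the decomposition (\ref{factor}). Under (E), the factor $n^{O(d+1)}$ of Proposition \ref{prop:alg} therefore cannot be lowered to $2^{O(d^\gamma)}$ with $\gamma<1$, even by a different valid procedure which is allowed to be $2-\varepsilon$ times as long.
\end{remark}

\begin{remark}
Our covariance matrices are badly conditioned. This is unavoidable in a lower bound which survives a very large $K$. If $\Sigma_0/\kappa\preceq\Sigma\preceq\Sigma_0$ for a given diagonal $\Sigma_0$, then the LR intervals computed with $\Sigma_0$ and $c=n/\alpha$ are valid and fast. They satisfy Proposition \ref{prop:one}, by the same proof, with $K$ multiplied by $\kappa$.
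\end{remark}

\section{Tukey's pairwise comparison attains the bound}\label{sec:tukey}
\subsection{The method}
Let $s_{ij}$ be the standard deviation of $Y_i-Y_j$, and let $q$ be the $1-\alpha$ quantile of $\max_{i<j}|Z_i-Z_j|/s_{ij}$. The procedure $\HSD$ reports
\[
L_i=1+\#\{j:y_i-y_j>qs_{ij}\},\qquad U_i=n-\#\{j:y_j-y_i>qs_{ij}\}.
\]
It is valid \cite{AGZ,MRSW}, and a union bound gives $q^2\le2\log(n^2/\alpha)$. For a version which is polynomial in the strict sense of Section \ref{sec:def}, take an integer $q$ between $1$ and $3$ above $\sqrt{2\log(n^2/\alpha)}$, and round $y$ to within $\min s_{ij}/2$. This changes only the constants in the sample size below.

The total length of these intervals is twice the number of undecided pairs. It can be wasteful, because a center may be passed by each of many competitors without being passed by all of them at once.

\begin{example}\label{ex}
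Take $p$ precise centers and $\sigma$ as in the proof of Theorem \ref{thm:hard}. Let $d=1$, and give noisy center $j=1,\dots,m$ the mean $(-1)^j5pj$ and the loading $(-1)^j$. As $w$ varies in (\ref{shape}), the noisy centers cross the precise ones one at a time and in alternate directions. So the LR interval of each precise center has median length at most $1$, and $\len(\LR)\le p+m(p+m)$. For any $K$ and large enough $\lambda$, with probability above $1/2$ Tukey's HSD decides none of the $pm$ mixed pairs. So its total length is at least $2pm$. With $p=m^2$, the ratio of these bounds tends to $2$.
\end{example}

\subsection{Counting the undecided pairs}
We show that Example \ref{ex} is the worst case. With $B$ as in (\ref{ideal}), put
\[
h_{ij}=\max_{v\in B}(v_i-v_j),\qquad E_\delta=\big\{\{i,j\}:|\mu_i-\mu_j|\le\delta h_{ij}\big\}.
\]
Thus $E_\delta$ is the set of pairs which can be tied by a perturbation in $\delta B$.

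The Diaconis--Graham inequality \cite{DG} says that two rankings $f$ and $g$ disagree on at most $\sum_i|f_i-g_i|$ pairs. It would give $|E_\delta|\le\Lambda$ if two rankings of $\mathcal R$ disagreed on all of $E_\delta$. However, each pair may need its own perturbation, and $B$ need only allow a bounded number of them to be added up. The next lemma, proved in the appendix, finds two rankings which nevertheless account for almost all the pairs.

\begin{lemma}\label{lem:dense}
Let $0<\eta\le1$ and $\delta=\eta^3/512$. There are $f,g\in\mathcal R$ such that all but at most $4\sqrt\eta\,n^2$ pairs of $E_\delta$, labeled so that $f_i<f_j$, satisfy
\begin{equation}\label{charge}
f_i\ge l_j\quad\text{or}\quad g_j\le u_i.
\end{equation}
\end{lemma}

An error proportional to $n^2$ is too large when the ranges are short. We remove it by applying the lemma in suitable windows of ranks.

\begin{proposition}\label{prop:DG}
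For every $n$, $\mu$ and $B$, we have $|E_1|\le2\Lambda$. Moreover, for $0<\varepsilon\le1$ and $\delta=2^{-45}\varepsilon^{12}$,
\[
|E_\delta|\le(1+4\varepsilon)\Lambda .
\]
\end{proposition}
\begin{proof}
The members of a pair in $E_1$ are tied somewhere in $\mu+B$, so their ranges share at least two ranks. Fix $r\in R(\mu)$. If such a pair has $r_i<r_j$, then $r_j-r_i\le2(u_i-r_i)$ or $r_j-r_i\le2(r_j-l_j)$. Counting the two cases gives $|E_1|\le2\Lambda$. We turn to the second claim.

\emph{Choice of the windows.} For $z=1,\dots,n-1$, let $W(z)=\#\{a:l_a\le z<u_a\}$ be the number of ranges which cross the cut between ranks $z$ and $z+1$. Then $\sum_zW(z)=\Lambda$. Put $p_z=\varepsilon/W(z)$, or $p_z=1$ if $W(z)=0$. Lay half-open segments of lengths $p_1,\dots,p_{n-1}$ end to end. Select cut $z$ if its segment contains a point of a uniformly shifted copy of $\mathbb Z$. This has probability $p_z$, so we can fix a shift for which
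\begin{equation}\label{cuts}
\sum_{z\text{ selected}}W(z)^2\le\varepsilon\Lambda.
\end{equation}
The selected cuts divide the ranks into windows $Q$. The $|Q|-1$ cuts inside a window satisfy $\sum p_z<1$. The Cauchy--Schwarz inequality gives $(|Q|-1)^2\le\sum1/p_z$, with the sum over the same cuts. Hence
\begin{equation}\label{windows}
\sum_{Q:|Q|\ge2}|Q|^2\le4\Lambda/\varepsilon.
\end{equation}

Call center $a$ a \emph{resident} of $Q$ if $I_a\subset Q$, and a \emph{visitor} if $I_a$ meets $Q$ without being contained in it. Let $P_Q$ be the set of residents and visitors. There are at most $|Q|$ residents. Each visitor crosses an end of $Q$, so by (\ref{cuts}) the numbers $V_Q$ of visitors satisfy $\sum_QV_Q^2\le4\varepsilon\Lambda$.

Every pair of $E_\delta$ lies in some $P_Q$. At most $2\varepsilon\Lambda$ pairs consist of two visitors of the same window, and we set them aside. Each remaining pair lies in some $P_Q$ with $|Q|\ge2$ and includes a resident of $Q$.

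\emph{Working in one window.} Fix such a $Q$. Given $r\in\mathcal R$, rank the members of $P_Q$ among themselves and add the number of centers whose range lies entirely below $Q$. Call the result the local rank. It equals $r_a$ when $r_a\in Q$. Since all ranks in $Q$ are held by members of $P_Q$, it lies on the same side of $Q$ as $r_a$ otherwise. Hence the local ranges $I_a'=[l_a',u_a']$ satisfy $I_a'\cap Q=I_a\cap Q$, and $I_a'=I_a$ for residents.

Apply Lemma \ref{lem:dense} to the coordinates in $P_Q$ and the projection of $B$ on them, with $\sqrt\eta=\varepsilon^2/64$. The $h_{ij}$ are unchanged, and the ranges in the lemma are the local ranges up to a shift. We obtain local rankings $f$ and $g$. By (\ref{windows}), the number of pairs violating (\ref{charge}), over all windows, is at most
\[
4\sqrt\eta\sum_{Q:|Q|\ge2}(|Q|+V_Q)^2\le8\sqrt\eta\,(4/\varepsilon+4\varepsilon)\Lambda\le\varepsilon\Lambda.
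\]

\emph{Charging the other pairs.} Let $f_i<f_j$. If $f_i\ge l_j'$, charge the pair to $(j,f_i)$. Otherwise $f_i<l_j'\le g_j\le u_i'$, and we charge it to $(i,g_j)$. In both cases the charge $(a,z)$ has $z\ne f_a$ and $z\in I_i'\cap I_j'$. This intersection lies in $Q$ because one member is a resident, so $z\in I_a\cap Q$.

The charge determines the pair: $z$ determines the window, and the partner of $a$ is $f^{-1}(z)$ if $z<f_a$ and $g^{-1}(z)$ if $z>f_a$. A resident $a$ thus receives at most $u_a-l_a$ charges, and any other center at most $u_a-l_a+1$. By (\ref{cuts}) there are at most $\varepsilon\Lambda$ centers of the second kind. So at most $(1+\varepsilon)\Lambda$ pairs are charged. Adding the $3\varepsilon\Lambda$ pairs excluded above gives the result.
\end{proof}

\subsection{The factor two}
\begin{theorem}\label{thm:tukey}
For every $\varepsilon>0$ there is a constant $C=C(\alpha,\varepsilon)$ such that, for every valid procedure $P$, all $n$, $\mu$ and $\Sigma$, and every $K\ge C\log n$,
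\[
\len(\HSD;\mu,\Sigma/K)\le(2+\varepsilon)\len(P;\mu,\Sigma).
\]
The same inequality holds with the factor $4$ as soon as $K\ge4q^2/\rho^2$.
\end{theorem}
\begin{proof}
Take $B=\{v:\|v\|_\Sigma\le\rho\}$, so that $h_{ij}=\rho s_{ij}$. Let $K\ge4q^2/(\delta\rho)^2$. Under $\mathcal N(\mu,\Sigma/K)$, with probability at least $1-\alpha$ every difference $Y_i-Y_j$ is within $qs_{ij}/\sqrt K$ of its mean. On this event every undecided pair has $|\mu_i-\mu_j|\le2qs_{ij}/\sqrt K$, and so belongs to $E_\delta$. Therefore $\len_i(\HSD;\mu,\Sigma/K)$ is at most the number of pairs of $E_\delta$ containing $i$, and the total length is at most $2|E_\delta|$. Lemma \ref{lem:lower} gives $\Lambda\le\len(P;\mu,\Sigma)$. Both claims now follow from Proposition \ref{prop:DG}.
\end{proof}

Say that a valid procedure $P$ \emph{attains the factor} $F$ if, for some integer $k\ge0$, we have $\len(P;\mu,\Sigma/n^k)\le F\len(P';\mu,\Sigma)$ for all $n$, $\mu$, $\Sigma$ and all valid $P'$. Proposition \ref{prop:one} and Theorems \ref{thm:hard} and \ref{thm:tukey} together give the following.

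\begin{corollary}
The LR procedure attains the factor $1$, and Tukey's HSD attains every factor above $2$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no valid polynomial-time procedure attains a factor below $2$.
\end{corollary}

\begin{remark}
The factor two measures the loss which extra data do not remove. We make no claim that Tukey's HSD is within this factor at equal sample size. The constant $C$ given by our proof is very large, of order $\varepsilon^{-24}$, and we have not tried to optimize it.
\end{remark}

\section{Randomly drawn centers}\label{sec:random}
The centers of Theorem \ref{thm:hard} are designed to be difficult. We end with a model in which they are not. Fix an integer $k\ge3$, and let $m=d^k$ and $n=m+1$. Center $0$ has mean zero and loading zero. For $j=1,\dots,m$, the vector $(\mu_j,x_j)$ is an independent standard Gaussian vector $G_j\in\R^{d+1}$, rounded to $m$ binary digits. Let
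\[
\Sigma=m^{-4}I+d^4XX^\top .
\]
This describes one precisely measured center whose competitors have a poorly estimated adjustment.

We use the homogeneous continuous LWE problem of Bruna et al.\ \cite{BRST}, whose relevance to halfspaces was shown in \cite{Tiegel,DKR}. For a unit vector $u\in\R^{d+1}$, $\gamma=2\sqrt{d+1}$ and $\beta\in(0,1)$, call $G$ \emph{layered} if $G/\sqrt{2\pi}$ has density proportional to
\[
e^{-\pi|y|^2}\sum_{h\in\mathbb Z}e^{-\pi(h-\gamma u^\top y)^2/\beta^2}.
\]
Our assumption is the following.
\begin{itemize}
\item[(L)] For $\beta$ inverse polynomial in $d$ and a hidden uniform $u$, no randomized polynomial-time algorithm distinguishes polynomially many layered vectors from standard Gaussian ones, except with advantage tending to zero.
\end{itemize}
By \cite{BRST}, an efficient distinguisher would give efficient quantum algorithms for approximating worst-case lattice problems within polynomial factors.

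\begin{proposition}
Assume (L), and let $P$ be a valid polynomial-time procedure. There is a constant $C$ such that, with probability tending to one over $G_1,\dots,G_m$ as $d\to\infty$,
\[
\len_0(\LR;\mu,\Sigma)\le C\,m^{\frac12+\frac1{2k}}\qquad\text{and}\qquad\len_0(P;\mu,\Sigma)\ge\tfrac13\,m^{1-\frac1{2k}}.
\]
\end{proposition}
\begin{proof}
On the event (\ref{local}), every accepted point is $\theta=\mu+Xw+z$ with $|w|=O(d^2\sqrt m)$ and $|z|=O(m^{-3/2})$. For large $d$, each $\theta_j-\theta_0$ is then within $1/m$ of $G_j^\top(1,w)$. The two halfspaces $\{G:\pm G^\top(1,w)>1/m\}$ have Gaussian measure at least $1/2-1/m$. With probability tending to one, the number of $G_j$ in every halfspace is within $O(\sqrt{md})$ of its mean. This follows from the Vapnik--Chervonenkis bound \cite[Theorem 8.3.23]{Ver} and the bounded differences inequality. The first claim follows.

Now suppose instead that the $G_j$ are layered, with $\beta=m^{-4}$. Completing the square shows that $u^\top G$ is a Gaussian mixture with weights proportional to $e^{-\pi h^2/(\beta^2+\gamma^2)}$. The component $h=0$ is $\mathcal N(0,\beta^2/(\beta^2+\gamma^2))$, and its weight is at least $1/(\gamma+2)$. So, with probability tending to one, at least $m_0=m/(3\sqrt d)$ indices $j$ have $|u^\top G_j|\le\beta$, and the first coordinate of $u$ satisfies $|u_0|\ge1/d$.

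Write $u/u_0=(1,w)$, so that $|w|\le d$. For these indices, $|\mu_j+x_j^\top w|\le2d\beta$. Hence there is a $z$ with $|z|\le2d\beta\sqrt m$ such that, at $\theta=\mu+Xw+z$, center $0$ is tied with at least $m_0$ others. By (\ref{var}),
\[
\|\theta-\mu\|_\Sigma\le1/d+2d\beta m^{5/2}\longrightarrow0.
\]
Validity at $\theta$ then gives $\PP_\mu(U_0-L_0\ge m_0)\ge3/4$ for large $d$.

Consider the test which builds $(\mu,\Sigma)$ from the $G_j$, simulates $d$ runs of $P$, and answers ``layered'' if at least two thirds of them give $U_0-L_0\ge m_0$. On layered vectors it gives this answer with probability tending to one. By (L), it does so on Gaussian vectors too. But whenever $\len_0(P;\mu,\Sigma)<m_0$, Hoeffding's inequality bounds the probability of this answer by $e^{-d/18}$. This proves the second claim.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:dense}}
The rankings $f$ and $g$ come from a random combination of the perturbations belonging to a few sampled pairs. The perturbation of a fresh pair then hardly disturbs the bulk of the centers. It must therefore carry one member of that pair past nearly all the centers lying between the two.

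\paragraph{The two rankings.} We may assume $E_\delta\ne\emptyset$. Label each $e\in E_\delta$ as $(i,j)$ with $\mu_i\le\mu_j$. Choose $v^e\in B$ with distinct coordinates and $v^e_i-v^e_j\ge h_{ij}/2$. Let $k=\lceil\eta^{-2}\rceil$. Draw $e_1,\dots,e_k$ uniformly from $E_\delta$ and $t_1,\dots,t_k$ uniformly from $[-1,1]$, all independently. Put
\[
\theta^\pm=\mu\pm\frac1{2k}\sum_{h=1}^kt_hv^{e_h}\in\mu+\tfrac12B,\qquad\Delta(a,b)=\max_{h\le k}|v^{e_h}_a-v^{e_h}_b|.
\]
Then $\Delta$ is a metric on the centers. Given the $e_h$, the difference $\theta^\pm_a-\theta^\pm_b$ has a density bounded by $k/\Delta(a,b)$. In particular, there are almost surely no ties. Let $f$ and $g$ be the rankings of $\theta^+$ and $\theta^-$.

If $f$ and $g$ disagree on a pair, then (\ref{charge}) holds, since $f_i<f_j$ implies $g_j<g_i\le u_i$. We give such a pair the excess $x_e=0$. If they agree on $e=(i,j)$, both put $i$ below $j$, because $\theta^++\theta^-=2\mu$. We then define
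\[
x_e=\min\{(g_j-u_i)_+,\,(l_j-f_i)_+\}.
\]
We have to bound the number of pairs with $x_e>0$.

\paragraph{A fresh pair.} Draw $e=(i,j)$ uniformly from $E_\delta$, independently of the rest. Write $v=v^e$, $s=v_i-v_j$ and $\tau=4\delta$. Define
\begin{align*}
F&=\{a:\Delta(a,i)\le s/8\},\\
C&=\{a\notin F:|\theta^\pm_a-\theta^\pm_i|\le16\tau\Delta(a,i)\text{ for at least one sign}\},\\
\omega&=\#\big\{\{a,b\}:|v_a-v_b|>\Delta(a,b)\big\}.
\end{align*}
The density bound gives $\EE|C|\le64\tau kn\le\eta n$. As $e,e_1,\dots,e_k$ are exchangeable, each pair is counted in $\omega$ with probability at most $1/(k+1)$, so $\EE\,\omega\le\eta^2n^2/2$. We claim that
\begin{equation}\label{excess}
x_e\le\eta n+|C|+\frac{2\omega}{\eta n}.
\end{equation}
We may assume that $f$ and $g$ agree on $e$. Then, for both signs,
\begin{equation}\label{gap}
0<\theta^\pm_j-\theta^\pm_i\le2(\mu_j-\mu_i)\le\tau s,\qquad\text{and}\qquad\tau s<8\tau\Delta(a,i)\ \text{ for }a\notin F.
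\end{equation}
So every $a$ with $g_i<g_a\le g_j$ belongs to $F\cup C$. If $|F|\le\eta n$, this gives $x_e\le g_j-g_i\le\eta n+|C|$, as claimed.

If $|F|>\eta n$, some $b\in F$ belongs to at most $2\omega/(\eta n)$ of the pairs counted in $\omega$. Let $O$ be the set of its partners in those pairs. For $a\notin O$,
\begin{equation}\label{follow}
|v_a-v_b|\le\Delta(a,b)\le\Delta(a,i)+s/8.
\end{equation}
Since $v_i-v_j=s$, one of the following two cases occurs.

\emph{Case 1: $v_i-v_b\ge s/2$.} Consider the point $\theta^-+5\tau v\in\mu+B$. Let $a\notin O\cup C$ with $a\ne i$ and $g_a\le g_j$. We use (\ref{gap}) and (\ref{follow}).
\begin{itemize}
\item If $a\in F$, then $\theta^-_a-\theta^-_i\le\tau s$ and $v_a-v_i\le-s/4$.
\item If $a\notin F$, then $\theta^-_a-\theta^-_i<8\tau\Delta(a,i)$. As $a\notin C$, this difference is below $-16\tau\Delta(a,i)$. Also, $v_a-v_i\le\Delta(a,i)$.
\end{itemize}
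Either way, $a$ lies strictly below $i$ at this point. Hence $u_i\ge g_j-|O|-|C|$.

\emph{Case 2: $v_b-v_j\ge s/2$.} Consider the point $\theta^++5\tau v\in\mu+B$. Let $a\notin O\cup C$ with $a\ne j$ and $f_a\ge f_i$.
\begin{itemize}
\item If $a\in F$, then $\theta^+_a-\theta^+_j\ge-\tau s$ and $v_a-v_j\ge s/4$.
\item If $a\notin F$, then $\theta^+_a-\theta^+_i>16\tau\Delta(a,i)$, so that $\theta^+_a-\theta^+_j>8\tau\Delta(a,i)$. Also, $v_a-v_j\ge-\Delta(a,i)$.
\end{itemize}
Either way, $a$ lies strictly above $j$ at this point. Hence $l_j\le f_i+|O|+|C|$. This proves (\ref{excess}).

\paragraph{Conclusion.} By (\ref{excess}), $\EE x_e\le3\eta n$. We can therefore fix $f$ and $g$ with $\sum_{e\in E_\delta}x_e\le3\eta n^3/2$. At most $\frac32\sqrt\eta\,n^2$ pairs then have $x_e>\sqrt\eta\,n$. A pair with $0<x_e\le\sqrt\eta\,n$ is determined either by $i$ and the integer $g_j-u_i=x_e$, or by $j$ and the integer $l_j-f_i=x_e$. There are at most $2\sqrt\eta\,n^2$ such pairs, and the lemma follows.\qed

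\end{document}
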